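\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sF}{\mathsf F}
\newcommand{\sB}{\mathsf B}
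\newcommand{\sR}{\mathsf R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}

\title{Upper and lower bounds for second-quantising an unknown state,\\ and a boson--fermion equivalence for large blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubin, and Chen, Mele, Mele and Preskill, reduced qudit tomography to Gaussian tomography by turning copies of an unknown density matrix $w$ on $\C^m$ into copies of the number-conserving Gaussian state with fugacity matrix $sw$, for a constant $s<1$. Rubin argued that this embedding cannot reach states with $\Theta(m)$ particles at polynomial cost. We show that it can, and find its cost. Fix a bound $x$ on the fugacity eigenvalues, with $x<1$ if bosons are involved. For $w\preceq2I/m$ and $s$ between a large constant and $xm/2$, preparing $k$ bosonic or fermionic copies takes $\Theta(s(s+k))$ copies of $w$. The upper bound has error $e^{-(s+k)}$, and below the lower bound the error is $1-e^{-\Omega(s)}$. For fermions there is also a zero-error sampler, valid for all $w$ and $s$, with expected cost $O(s(m+k))$. In the range above the embedding can be reversed: $k\ge s$ bosonic copies, $k$ fermionic copies and $ks$ qudit copies are interconvertible up to constant factors and exponentially small error, whereas a change of statistics needs $\Omega(s)$ inputs even for one output. Hence a protocol for any task that uses $N$ Gaussian copies in blocks of $k\ge s+\log N$ transfers between the three settings with constant overhead. In a dilute limit the optimal error is exactly the least probability that one random Young diagram fails to contain another. There, as $s\to\infty$, one Gaussian copy costs $(\frac14+o(1))s^2$ qudit copies, or $(1+o(1))s$ copies of the opposite statistics. The channels come from dividing one partition function by another with a Schur-positive quotient; the remainder is controlled by the extreme eigenvalues of a Wishart matrix.
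\end{abstract}

\section{Introduction}\label{sec:intro}

A number-conserving Gaussian state on $m$ modes is described by a positive $m\times m$ matrix, its fugacity, and so is the state of a single $m$-level system. Rubin \cite{Rub26a} and Chen, Mele, Mele and Preskill \cite{CMMP26} made this resemblance operational. They project a random number of copies of an unknown qudit state $w$ onto the symmetric subspace, and on success obtain the bosonic Gaussian state with fugacity $sw$, where $s=\frac12$ or $\frac14$. In \cite{Rub26b} the construction is carried out for fermions and stated as a transfer lemma (Proposition~5.7 there), which moves lower bounds for qudit protocols, such as that of \cite{KLMR26}, to Gaussian states near the vacuum.

These states hold $O(1)$ particles, and postselection becomes very expensive beyond that: $\ell$ copies of $w$ pass the antisymmetriser with probability at most $1/\ell!$. The embedding is therefore treated in \cite{Rub26b} as unavailable at the maximally mixed fermionic state, and Question~7.1 there concludes from the bosonic acceptance probability that states with $\Theta(m)$ photons cannot be sampled at polynomial cost. Learning $w$ first is no remedy, since it spends on one block the number of copies that the reduction is meant to bound. The few-copy tomography rates of warm bosons, and of fermions a fixed distance from the pure states, have since been determined in \cite{Rub26c}. Those results concern particular estimation problems. The cost of the embedding, which serves every task at once, has to our knowledge not been determined.

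We determine it up to constant factors. Throughout, $x>0$ is a fixed bound on the fugacity eigenvalues, \emph{with $x<1$ whenever bosons are involved}, and constants may depend on $x$. The fugacity trace $s\ge1$ is then comparable to the number of particles per copy. There are five results.

\begin{enumerate}
\item[(i)] \emph{The cost of the embedding.} If $s\|w\|_\op\le x$, then $O(s(s+k+L))$ copies of $w$ yield $k$ Gaussian copies of either statistics, with trace-distance error $e^{-L}$. For $s\le xm/2$, any channel with fewer than $cs(s+k)$ inputs has error at least $1-4e^{-cs}$ on some $w\preceq2I/m$ (Theorem~\ref{thm:cost}). A state with $\Theta(m)$ particles thus costs $\Theta(m^2)$ qudit copies, and the same order buys $m$ copies of it. For fermions the upper bound needs no promise on $w$, and there is a zero-error version with expected cost $O(s(m+k))$. Our bosonic sampler is approximate only.
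\item[(ii)] \emph{Reversal and change of statistics.} From $O(k+s+L)$ Gaussian copies of one statistics, a channel that does not know the fugacity produces about $ks$ qudit copies, or $k$ Gaussian copies of the other statistics, with error $e^{-L}$ (Theorem~\ref{thm:convert}). Along the chain from bosons to qudits to fermions the conversion rate tends to $1$ when $k\gg s+L$. For $s\le xm/2$ the start-up cost $\Omega(s)$ of a change of statistics is necessary (Theorem~\ref{thm:lower}).
\item[(iii)] \emph{Prescribed occupations.} The cost $O(s(s+k+L))$ also suffices when $sw\preceq I/4$ is to be the occupation matrix instead of the fugacity, and the order is again optimal at constant error for $s\le m/8$ above a constant (Corollary~\ref{cor:occupation}). So a free gas can be assembled from copies of its normalised one-particle density matrix.
\item[(iv)] \emph{Sharp constants in the dilute limit.} Let $w\preceq I/r$, and let $r\to\infty$ and $m/r\to\infty$ with the other parameters fixed. The optimal error converges to the least probability, over all couplings, that the Young diagram of the target is not contained in that of the source (Theorem~\ref{thm:dilute}). If then $s\to\infty$, one Gaussian copy has a sharp threshold at $s^2/4$ qudit copies, and at $s$ copies of the opposite statistics (Corollary~\ref{cor:threshold}).
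\item[(v)] \emph{Transfer in both directions.} For $s+\log N\le k\le N$, protocols measuring $N$ bosonic copies in blocks of $k$, $N$ fermionic copies in blocks of $k$, and $Ns$ qudit copies in blocks of $ks$ simulate one another with constant overhead (Proposition~\ref{prop:transfer}). On these classes a contrast between the statistics, of the kind emphasised in \cite{Rub26b}, can only occur for smaller blocks, whatever the task.
\end{enumerate}

Table~\ref{tab:rates} lists the conversions. The idea is that a block of any of the three kinds is equivalent to a random Young diagram together with a state on the corresponding irreducible representation of $\mathrm U(m)$. In the dilute case $n$ qudits give a diagram whose sides are about $2\sqrt n$. One fermionic copy gives a column of length about $s$, and one bosonic copy a row. Postselection waits for the whole diagram to be that column or row. We cut the column or row out of a typical diagram, which is possible when $\sqrt n\gtrsim s$. The difficulty is to choose the cutting probabilities, without knowing $w$, so that the piece has the right state when the spectrum of $w$ is not flat. Section~\ref{sec:upper} does this by division of symmetric functions.

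\begin{table}[t]
\centering\small
\begin{tabular}{@{}llcl@{}}
\toprule
Conversion & Source size $K$ & Dilute threshold, $k=1$ & Exact on success\\
\midrule
qudits $\to$ fermions & $\Theta(k+s)$ & $s/4$ & $O(k+m)$\\
qudits $\to$ bosons & $\Theta(k+s)$ & $s/4$ & \\
bosons $\to$ fermions & $\Theta(k+s)$ & $s$ & $O(k+m)$\\
fermions $\to$ bosons & $\Theta(k+s)$ & $s$ & \\
bosons $\to$ qudits & $\Omega(k),\ O(k+s)$ & & $O(k+m)$\\
fermions $\to$ qudits & $\Omega(k),\ O(k+s)$ & & \\
\bottomrule
\end{tabular}
\caption{Source size needed for a target of size $k$, at error or failure probability $1/3$. Size counts Gaussian copies; a qudit ensemble of size $K$ at fugacity $sw$ has $Ks$ copies of $w$ on average. The second column is for fugacities with trace at most $s$ and norm at most $x$, where $s_0(x)\le s\le xm/2$. The third is the value of $K$ in the iterated limit of Corollary~\ref{cor:threshold}. The fourth holds for every fugacity at which the states exist.}
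\label{tab:rates}
\end{table}

\paragraph{Credit.} The embedding for constant $s$ is due to \cite{Rub26a,CMMP26,Rub26b}. The closest earlier work with many particles is by Bene Watts, Bostanci, Caro, Grier, Liu and Mahajan \cite{BBCGLM26}, who prepare the Slater determinant of the support of a rank-$r$ state from $O(r/\lambda_{\min})$ copies, $\lambda_{\min}$ being its least nonzero eigenvalue. That target is pure and does not depend on the eigenvalues. Our converses rest on an operator inequality of Fanizza, Grinko, Scharnhorst and Spilecki \cite{FGSS26}, proved for mixed-state cloning; Lemma~\ref{lem:test} is their argument applied to our ensembles. State-independent channels defined in the Schur basis are familiar from random purification \cite{TWZ25,WW25} and from conversions between qubit ensembles \cite{KM26}, and tracing out one factor of a Clebsch--Gordan embedding is a standard covariant channel. The laws of the diagrams are Okounkov's Schur measures \cite{Oko01}, and the random-matrix inputs are quoted in Lemma~\ref{lem:wishart}. The new ingredients are the reduction of conversion to Schur-positive division, the two divisions, and the truncation that removes the dependence on $m$.

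\section{Setting}\label{sec:setting}

We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. For $X\succeq0$ on $\C^m$, the fermionic and bosonic Gaussian states with fugacity $X$ are
\[
\rho^{\rm F}_X=\det(I+X)^{-1}\bigoplus_{\ell\ge0}\Lambda^\ell(X),\qquad
\rho^{\rm B}_X=\det(I-X)\bigoplus_{\ell\ge0}\operatorname{Sym}^\ell(X),
\]
the second for $\|X\|_\op<1$. Their occupation matrices are $X(I+X)^{-1}$ and $X(I-X)^{-1}$. Put $\cX(s,x)=\{X\succeq0:\tr X\le s,\ \|X\|_\op\le x\}$.

\paragraph{Diagrams.} Standard facts about symmetric functions and the Robinson--Schensted--Knuth (RSK) correspondence are taken from \cite[Ch.~I]{Mac95} and \cite[Ch.~7]{Sta99}. A Young diagram $\lambda$ has $|\lambda|$ boxes, transpose $\lambda'$, width $\lambda_1$, height $\hgt\lambda=\lambda'_1$, and $f^\lambda$ standard tableaux. The box in row $i$ and column $j$ has content $\ct=j-i$. Let $(\pi_\lambda,V_\lambda)$ be the polynomial representation of $\mathrm U(m)$ of shape $\lambda$, extended to all matrices; it is zero if $\hgt\lambda>m$. The Schur polynomial is $S_\lambda(X)=\Tr\pi_\lambda(X)$, and $d_\lambda(m)=S_\lambda(I_m)$. A row of length $j$ gives $h_j$ and a column gives $e_j$. The Littlewood--Richardson coefficients $c^\lambda_{\mu\nu}$ are unchanged when all three diagrams are transposed, and
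\begin{equation}\label{eq:LR}
c^\lambda_{\mu\nu}>0\quad\Longrightarrow\quad\mu,\nu\subseteq\lambda,\qquad\hgt\lambda\le\hgt\mu+\hgt\nu,\qquad\lambda_1\le\mu_1+\nu_1 .
\end{equation}

\paragraph{The three ensembles.} The qudit, fermionic and bosonic ensembles of \emph{size} $t$ are
\[
\sQ_t(X)=e^{-t\tr X}\bigoplus_{n\ge0}\frac{t^n}{n!}X^{\otimes n},\qquad
\sF_t(X)=(\rho^{\rm F}_X)^{\otimes t},\qquad
\sB_t(X)=(\rho^{\rm B}_X)^{\otimes t}.
\]
Thus $\sQ_t(sw)$ is a Poisson number, with mean $ts$, of copies of $w$; for $\sQ$ the size may be any positive real. Decomposed into irreducibles, each ensemble has the form
\begin{equation}\label{eq:ensemble}
\sR(X)=\frac1{Z(X)}\bigoplus_\lambda A_\lambda\,\pi_\lambda(X)\otimes\omega_\lambda,\qquad Z(X)=\sum_\lambda A_\lambda S_\lambda(X),
\end{equation}
where $\omega_\lambda$ is the maximally mixed state of a multiplicity space. By Schur--Weyl duality and the Cauchy identities, $A_\lambda=\phi(S_\lambda)$ for a real-valued ring homomorphism $\phi$ on symmetric functions, as follows:
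\[
\begin{array}{c|cccc}
 & Z(X) & A_\lambda & \sum_j\phi(h_j)u^j & \sum_j\phi(e_j)u^j\\[2pt]\hline
\sQ_t & e^{t\tr X} & t^{|\lambda|}f^\lambda/|\lambda|! & e^{tu} & e^{tu}\rule{0pt}{13pt}\\
\sF_t & \det(I+X)^t & d_{\lambda'}(t) & (1+u)^t & (1-u)^{-t}\\
\sB_t & \det(I-X)^{-t} & d_\lambda(t) & (1-u)^{-t} & (1+u)^t
\end{array}
\]
The numbers $A_\lambda$ do not depend on $m$. Transposing $\lambda$ exchanges those of $\sF_t$ and $\sB_t$ and fixes those of $\sQ_t$. The \emph{diagram} of $\sR(X)$ is the random $\lambda$ with law $A_\lambda S_\lambda(X)/Z(X)$. For a second ensemble $\sR'$ we write $A'$, $Z'$ and $\omega'$, and call its diagram $\nu$.

A channel $\Phi$ \emph{converts} $\sR$ into $\sR'$ with error $\delta$ on a class of fugacities if $T(\Phi(\sR(X)),\sR'(X))\le\delta$ throughout the class. An \emph{exact conversion with failure probability $\delta$} is an instrument that announces success with probability at least $1-\delta$ and whose output, given success, equals $\sR'(X)$. Neither may depend on $X$. We count copies only and place no restriction on the operations.

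\paragraph{Quoted results.} Let $W_{a,b}=GG^\dagger$, where $G$ is an $a\times b$ matrix of independent complex Gaussians with mean zero and $\E|G_{ij}|^2=1$. The norms of $W_{a,b}$ and $W_{b,a}$ have the same law.

\begin{lemma}[Wishart matrices]\label{lem:wishart}
\leavevmode
\begin{enumerate}
\item[(i)] \cite[Sec.~7]{HT03} For $a\le b$ and $0\le u\le\frac12$,
\[
\E\Tr e^{\pm uW_{a,b}}\le a\exp\big(\pm u(\sqrt b\pm\sqrt a)^2+u^2(a+b)\big).
\]
\item[(ii)] \cite{OC03,Joh00} If $\kappa$ is the diagram of $\sQ_K(I_a)$, then $\Prob(\kappa_a\ge k)=\Prob(\|W_{a,k}\|_\op\le K)$ for every integer $k\ge1$.
\item[(iii)] \cite{KR80} For $a\le b$, two square-integrable functions of the ordered eigenvalues of $W_{a,b}$ that are nondecreasing in each coordinate have nonnegative covariance.
\end{enumerate}
\end{lemma}

In (ii), $\kappa$ is the RSK shape of the word written by $a$ independent unit-rate Poisson processes up to time $K$. By \cite{OC03} its last row is distributed as the number of departures by time $K$ from $a$ unit-rate exponential servers in series, the first with an infinite queue and the others initially empty. The $k$-th departure time is the exponential last-passage time of a $k\times a$ grid, which has the law of $\|W_{a,k}\|_\op$ \cite[Prop.~1.4]{Joh00}. Part (iii) is the continuous FKG inequality, applied to Wishart eigenvalues as in \cite{DH78}. Their density is proportional to $\prod_{i<j}(y_i-y_j)_+^2\prod_iy_i^{b-a}e^{-y_i}$ on the positive orthant, and it is log-supermodular because each pair factor is a log-concave function of a difference.

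\begin{lemma}[{\cite[Lemma~1.4]{FGSS26}}]\label{lem:fgss}
Let $P$ be a Haar-random projector of rank $r$ on $\C^m$, and let $\lambda,\nu$ have height at most $r$. Then
\[
\E_P\big[\pi_\lambda(P)^T\otimes\pi_\nu(P)\big]\preceq\frac{d_{\lambda\cup\nu}(r)}{d_{\lambda\cup\nu}(m)}\,I,
\]
where $\lambda\cup\nu$ is the union of the two diagrams as sets of boxes.
\end{lemma}

\section{The upper bound: dividing partition functions}\label{sec:upper}

\subsection{From a quotient to a channel}

Say that $\sR'$ \emph{divides $\sR$ up to height $a$ with defect $\delta$} if there are numbers $g_\mu\ge0$, indexed by the diagrams of height at most $a$, such that
\begin{equation}\label{eq:divide}
(1-\delta)A_\lambda\le\sum_{\mu,\nu}c^\lambda_{\mu\nu}\,g_\mu A'_\nu\le A_\lambda\qquad\text{whenever }\hgt\lambda\le a.
\end{equation}
The middle term is the coefficient of $S_\lambda$ in $gZ'$, where $g=\sum_\mu g_\mu S_\mu$. So \eqref{eq:divide} is a statement about formal series in the eigenvalues of an auxiliary $a\times a$ matrix, and $a$ need not be related to $m$. Division \emph{up to width $a$} is defined in the same way, with the width in place of the height.

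\begin{lemma}[splitting]\label{lem:split}
Suppose that $\sR'$ divides $\sR$ up to height $a$ with defect $\delta$. The following hold for all $X$ at which both ensembles are defined.
\begin{enumerate}
\item[(i)] If $a=m$, there is an exact conversion of $\sR$ into $\sR'$ with failure probability $\delta$.
\item[(ii)] If $a=a_1+a_2$, there is a channel from $\sR$ to $\sR'$ whose error at $X$ is at most
\[
\delta+\Prob(\hgt\lambda>a_1)+\Prob(\hgt\nu>a_2),
\]
where $\lambda$ and $\nu$ are the diagrams of $\sR(X)$ and $\sR'(X)$.
\end{enumerate}
Part (ii) also holds with width in place of height in both hypothesis and conclusion.
\end{lemma}

\begin{proof}
Only diagrams with at most $m$ rows take part. In case (i) put $a_1=a_2=m$. Call $(\mu,\nu)$ admissible if $\hgt\mu\le a_1$ and $\hgt\nu\le a_2$. Every constituent $V_\lambda$ of $V_\mu\otimes V_\nu$ then has height at most $a$, trivially in (i) and by \eqref{eq:LR} in (ii). Choose isometric intertwiners $J_{\lambda,i}\colon V_\lambda\to V_\mu\otimes V_\nu$, $1\le i\le c^\lambda_{\mu\nu}$, with orthogonal ranges. They satisfy
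\begin{equation}\label{eq:CG}
\sum_{\lambda,i}J_{\lambda,i}\,\pi_\lambda(X)\,J_{\lambda,i}^\dagger=\pi_\mu(X)\otimes\pi_\nu(X)
\end{equation}
for unitary $X$, and so for every $X$, both sides being polynomial.

\emph{The instrument.} Measure $\lambda$ and discard $\omega_\lambda$. Select an admissible pair $(\mu,\nu)$ and an index $i\le c^\lambda_{\mu\nu}$, each such triple with probability $g_\mu A'_\nu/A_\lambda$. These probabilities sum to at most $1$ by \eqref{eq:divide}; with the remaining probability announce failure and output the vacuum. On success apply $J_{\lambda,i}$, trace out $V_\mu$ and append $\omega'_\nu$.

\emph{Its output.} The factors $A_\lambda$ cancel against those in \eqref{eq:ensemble}. A diagram with $A_\lambda=0$ causes no loss, because \eqref{eq:divide} then forces $c^\lambda_{\mu\nu}g_\mu A'_\nu=0$. By \eqref{eq:CG} the subnormalised output on success is
\[
p(X)\,\Pi\,\sR'(X),\qquad p(X)=\frac{Z'(X)}{Z(X)}\sum_{\hgt\mu\le a_1}g_\mu S_\mu(X),
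\]
where $\Pi$ projects onto the diagrams $\nu$ of height at most $a_2$. Expand the numerator of $p(X)$ in Schur polynomials. All terms are nonnegative. If $\hgt\lambda\le a_1$, every $\mu\subseteq\lambda$ is present in the sum, so the coefficient of $S_\lambda$ is at least $(1-\delta)A_\lambda$. Hence
\[
p(X)\ge p_0:=(1-\delta)\,\Prob(\hgt\lambda\le a_1).
\]
In case (i), $\Pi=I$ and $p_0=1-\delta$, as required. In case (ii), both the output and the target dominate $p_0\Pi\sR'(X)$, so their trace distance is at most $1-p_0\Prob(\hgt\nu\le a_2)$. This gives the stated bound. The argument for (ii) used only \eqref{eq:LR}, so it applies to the width as well.
\end{proof}

\subsection{The two divisions}

The formal quotient $Z/Z'$ has negative Schur coefficients in the cases we need. The next two lemmas replace it by a positive series at the price of a small defect. For the first, a one-mode picture helps. If a Poisson process of unknown rate $y$ races against one of rate $1$, it wins with the Fermi probability $y/(1+y)$. This suggests expanding around $I+Y$ instead of $Y$.

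\begin{lemma}[fermions divide qudits]\label{lem:QF}
For integers $a,k\ge1$ and real $K>0$, $\sF_k$ divides $\sQ_K$ up to height $a$ with defect $\Prob(\|W_{a,k}\|_\op>K)$.
\end{lemma}

\begin{proof}
All diagrams here have at most $a$ rows, $Y$ is an $a\times a$ matrix with eigenvalues $y_i$, and $d_\lambda=d_\lambda(a)$. Let $q_\lambda=K^{|\lambda|}f^\lambda/|\lambda|!$ be the coefficients of $\sQ_K$, and put $q_{\gamma/\lambda}=\sum_\kappa c^\gamma_{\lambda\kappa}q_\kappa$.

\emph{A binomial formula.} Write $l_i=\lambda_i+a-i$ and $n_i=\gamma_i+a-i$. The Frobenius and Weyl dimension formulas and the Jacobi--Trudi identity give
\[
q_\lambda=K^{|\lambda|}d_\lambda\,\frac{\prod_{i<a}i!}{\prod_il_i!},\qquad
q_{\gamma/\lambda}=K^{|\gamma|-|\lambda|}\det\Big[\frac1{(n_i-l_j)!}\Big]_{i,j\le a},
\]
with $1/j!=0$ for $j<0$. Expand the numerator of $S_\gamma(I+Y)=\det[(1+y_j)^{n_i}]/\prod_{i<j}(y_i-y_j)$ by the Cauchy--Binet formula. This gives the classical identity $S_\gamma(I+Y)=\sum_\lambda\det\big[\binom{n_i}{l_j}\big]S_\lambda(Y)$. Taking the factorials out of the determinant, we obtain
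\begin{equation}\label{eq:binomial}
q_\gamma S_\gamma(I+Y)=\sum_\lambda\frac{d_\gamma}{d_\lambda}\,q_{\gamma/\lambda}\,q_\lambda S_\lambda(Y).
\end{equation}
In particular $S_\gamma(I+Y)$ has nonnegative Schur coefficients.

\emph{The quotient.} Let $\mu+k$ be the diagram $\mu$ with $k$ boxes added to each of its $a$ rows, and set
\[
g(Y)=e^{-aK}\sum_\mu q_{\mu+k}\,S_\mu(I+Y).
\]
Its Schur coefficients $g_\lambda$ lie in $[0,\infty]$. Since $S_\mu(I+Y)\det(I+Y)^k=S_{\mu+k}(I+Y)$, equation \eqref{eq:binomial} yields
\[
g(Y)\det(I+Y)^k=e^{-aK}\sum_{\gamma:\,\gamma_a\ge k}q_\gamma S_\gamma(I+Y)=\sum_\lambda\theta_\lambda\,q_\lambda S_\lambda(Y),
\]
where
\[
\theta_\lambda=\sum_\kappa e^{-aK}q_\kappa d_\kappa\sum_{\gamma:\,\gamma_a\ge k}\frac{c^\gamma_{\lambda\kappa}\,d_\gamma}{d_\lambda d_\kappa}.
\]
Only sums of nonnegative coefficients have been rearranged.

\emph{The defect.} Counting dimensions gives $\sum_\gamma c^\gamma_{\lambda\kappa}d_\gamma=d_\lambda d_\kappa$, so the inner sum is at most $1$. It equals $1$ when $\kappa_a\ge k$, because every $\gamma$ that occurs contains $\kappa$. The weights $e^{-aK}q_\kappa d_\kappa$ are the law of the diagram of $\sQ_K(I_a)$. By Lemma~\ref{lem:wishart}(ii), therefore,
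\[
\Prob(\|W_{a,k}\|_\op\le K)\le\theta_\lambda\le1\qquad\text{for every }\lambda.
\]
This is \eqref{eq:divide}. It also shows that $g_\lambda\le q_\lambda$ is finite, since $\det(I+Y)^k$ has constant term $1$.
\end{proof}

\begin{lemma}[qudits divide bosons]\label{lem:BQ}
For integers $K\ge a\ge1$ and real $k>0$, $\sQ_k$ divides $\sB_K$ up to height $a$ with defect $\Prob(W_{a,K}\not\succeq kI)$.
\end{lemma}

\begin{proof}
For $a\times a$ matrices $M,Y$ and a Haar-random unitary $U$, Schur--Weyl duality and Schur's lemma give $\E_U(\tr YUMU^\dagger)^n=\sum_{|\lambda|=n}f^\lambda S_\lambda(M)S_\lambda(Y)/d_\lambda(a)$. Consequently, if $M$ is a random matrix with all moments finite whose law on an event $\mathcal E$ is unitarily invariant, then as formal series in $Y$
\begin{equation}\label{eq:character}
\E\big[1_{\mathcal E}\,e^{\tr YM}\big]=\sum_{\hgt\lambda\le a}\frac{f^\lambda\,\E[1_{\mathcal E}S_\lambda(M)]}{|\lambda|!\,d_\lambda(a)}\,S_\lambda(Y).
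\end{equation}
Let $W=W_{a,K}$ and $\mathcal E=\{W\succeq kI\}$, and put $g(Y)=\E[1_{\mathcal E}e^{\tr Y(W-kI)}]$. Its Schur coefficients are nonnegative by \eqref{eq:character}. Moreover
\[
g(Y)\,e^{k\tr Y}=\E\big[1_{\mathcal E}\,e^{\tr YW}\big],\qquad\det(I-Y)^{-K}=\E\,e^{\tr YW}.
\]
By \eqref{eq:character} the coefficients of $S_\lambda$ in these two series have ratio $\E[1_{\mathcal E}S_\lambda(W)]/\E S_\lambda(W)\le1$. Both $1_{\mathcal E}$ and $S_\lambda(W)$ are nondecreasing in the eigenvalues of $W$, so the ratio is at least $\Prob(\mathcal E)$ by Lemma~\ref{lem:wishart}(iii).
\end{proof}

\begin{corollary}[four divisions]\label{cor:four}
Let $a,k,K$ be positive integers and $0<\zeta<1$, with
\begin{equation}\label{eq:room}
\sqrt a+\sqrt k\le(1-\zeta)\sqrt K.
\end{equation}
Then $\sF_k$ divides $\sQ_K$ and $\sQ_k$ divides $\sB_K$ up to height $a$, while $\sB_k$ divides $\sQ_K$ and $\sQ_k$ divides $\sF_K$ up to width $a$. In each case the defect is at most $Ke^{-\zeta^4K/8}$.
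\end{corollary}

\begin{proof}
By \eqref{eq:room}, both $K-(\sqrt a+\sqrt k)^2$ and $(\sqrt K-\sqrt a)^2-k$ are at least $\zeta^2K$, and $a,k\le K$. Markov's inequality and Lemma~\ref{lem:wishart}(i) bound the defects of Lemmas~\ref{lem:QF} and~\ref{lem:BQ} by $K\exp(-u\zeta^2K+2u^2K)$. Take $u=\zeta^2/4$. The statements about width follow by transposing every diagram in \eqref{eq:divide}.
\end{proof}

\subsection{The sides of the diagram}

Taking $a=m$ gives exact conversions of size $O(k+m)$. To replace $m$ by $s$, and to use the divisions up to a given width, we need bounds on the sides of a typical diagram.

\begin{lemma}[height and width]\label{lem:sides}
Let $\lambda$ be the diagram of an ensemble of size $t$ at a fugacity $X$ with $\tr X\le s$. For every integer $M\ge1$,
\begin{equation}\label{eq:pieri}
\Prob(\hgt\lambda\ge M)\le\phi(e_M)\,e_M(X),\qquad\Prob(\lambda_1\ge M)\le\phi(h_M)\,h_M(X).
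\end{equation}
For $0<\eta\le1$ and $L\ge1$, each of the following fails with probability at most $e^{-L}$.
\begin{enumerate}
\item[(i)] For all three ensembles, $\hgt\lambda\le\eta t+6s/\eta+L$.
\item[(ii)] For $\sQ_t$ and $\sF_t$ with $\|X\|_\op\le x$, $\lambda_1\le(\xi+\eta)t+C_{x,\eta}(s+L)$. Here $\xi=x$ for $\sQ_t$ and $\xi=x/(1+x)$ for $\sF_t$.
\item[(iii)] For $\sB_t$ with $\|X\|_\op\le x<1$, $\lambda_1\le C_x(t+s+L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A diagram of height at least $M$ arises from some $\mu$ by adding a vertical strip of $M$ boxes, as one sees by shortening each of its last $M$ rows by one. Write $\lambda\succ\mu$ for this relation. By positivity and Pieri's rule,
\[
\sum_{\hgt\lambda\ge M}A_\lambda S_\lambda(X)\le\sum_\mu\Big(\sum_{\lambda\succ\mu}A_\lambda\Big)\Big(\sum_{\lambda\succ\mu}S_\lambda(X)\Big)=\phi(e_M)\,e_M(X)\,Z(X).
\]
Horizontal strips give the second half of \eqref{eq:pieri}.

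(i) For $0<u<1$ and $v>0$, the generating functions give $\phi(e_M)\le u^{-M}(1-u)^{-t}$ and $e_M(X)\le v^{-M}e^{sv}$. With $u=\eta/2$ and $v=2e/\eta$ the product is at most $\exp(-M+\eta t+6s/\eta)$.

(ii) In both cases $\lambda$ is distributed as the RSK shape of a random word whose letters index an eigenbasis of $X$. For $\sQ_t$ the word lists the outcomes of measuring the copies in that basis. For $\sF_t$ it lists the occupied modes copy by copy, in decreasing order within each copy; this is the dual RSK correspondence. The width $\lambda_1$ is the length of the longest weakly increasing subsequence.

The expected number of weakly increasing subsequences of length $j$ is $t^jh_j(X)/j!$ for $\sQ_t$. For $\sF_t$ such a subsequence meets each copy at most once, and the expectation is $\binom tjh_j(X(I+X)^{-1})$. In either case it is at most $t^jh_j(Y)/j!$, with $\|Y\|_\op\le\xi$ and $\tr Y\le s$. Evaluating $\sum_jh_j(Y)v^j=\det(I-vY)^{-1}$ at $1/v=\xi+\eta/2$ gives $h_j(Y)\le(\xi+\eta/2)^je^{2s/\eta}$. On the event $\lambda_1\ge M$ there are at least $\binom Mj\ge(M-j)^j/j!$ such subsequences. So for $M=\lceil(\xi+\eta)t\rceil+j$,
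\[
\Prob(\lambda_1\ge M)\le\Big(\frac{\xi+\eta/2}{\xi+\eta}\Big)^je^{2s/\eta},
\]
which is at most $e^{-L}$ for some $j=O_{x,\eta}(s+L)$.

(iii) Use \eqref{eq:pieri} and the generating functions at $u=x^{1/3}$ and $v=x^{-2/3}$. Since $vx=u$, this gives $\Prob(\lambda_1\ge M)\le x^{M/3}(1-u)^{-t}e^{sv/(1-u)}$.
\end{proof}

\subsection{The theorem}

\begin{theorem}[conversions]\label{thm:convert}
Let $m,k,K$ be positive integers and $s,L\ge1$. The constants below depend only on their subscripts.
\begin{enumerate}
\item[(i)] If $K\ge C_x(k+s+L)$, each of $\sQ_K,\sF_K,\sB_K$ converts into each of $\sQ_k,\sF_k,\sB_k$ with error $e^{-L}$ on $\cX(s,x)$. Here $x>0$ is arbitrary for conversions among qudits and fermions, and $x<1$ otherwise.
\item[(ii)] If $0<\eta\le1$ and $K\ge(1+\eta)k+C_\eta(s+L)$, the conversions $\sB_K\to\sQ_k$, $\sQ_K\to\sF_k$ and $\sB_K\to\sF_k$ are possible with error $e^{-L}$ on all $X$ with $\tr X\le s$ at which the source is defined.
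\item[(iii)] If $K\ge C(k+m+L)$, the three conversions in (ii) can be made exact, with failure probability $e^{-L}$, on all $X$ at which the source is defined.
\end{enumerate}
\end{theorem}

\begin{proof}
Conversions within one kind discard copies; for $\sQ$, keep each copy independently with probability $k/K$. Conversions between bosons and fermions pass through $\sQ$, with $\eta/3$ at each step in (ii). So we need only treat the four conversions to or from $\sQ$. It is enough to reach error $3e^{-L}$ for these, since replacing $L$ by $L+2$ changes only the constants. For fixed $\zeta$, the defect in Corollary~\ref{cor:four} is at most $e^{-L}$ once $K\ge C_\zeta L$. It remains to choose $a$ and verify \eqref{eq:room}.

\emph{Bosons to qudits and qudits to fermions.} Define $\zeta$ by $1-2\zeta=(1+\eta)^{-1/2}$, so that $\sqrt k\le(1-2\zeta)\sqrt K$. Apply Lemma~\ref{lem:sides}(i), with parameter $\zeta^2/4$, to source and target. It gives integers $a_1,a_2$ that the two heights exceed with probability at most $e^{-L}$ each, and
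\[
a=a_1+a_2\le\tfrac12\zeta^2K+O_\eta(s+L)\le\zeta^2K
\]
when $C_\eta$ is large. So \eqref{eq:room} holds, and Lemma~\ref{lem:split}(ii) gives error $3e^{-L}$. This proves (ii), and these two cases of (i).

\emph{Qudits to bosons and fermions to qudits.} Here we use widths. The number $\xi$ of Lemma~\ref{lem:sides}(ii) for the source is less than $1$ in both cases. That lemma with parameter $(1-\xi)/2$, together with part (ii) or (iii) for the target, gives bounds
\[
a_1\le\tfrac12(1+\xi)K+O_x(s+L),\qquad a_2=O_x(k+s+L)
\]
that the widths exceed with probability at most $e^{-L}$ each. Define $\zeta$ by $1-2\zeta=\sqrt{(1+\xi)/2}$. Then
\[
\sqrt{a_1+a_2}+\sqrt k\le(1-2\zeta)\sqrt K+O_x\big(\sqrt{k+s+L}\big),
\]
which gives \eqref{eq:room} when $C_x$ is large. The width version of Lemma~\ref{lem:split}(ii) completes (i).

\emph{Exact conversions.} For (iii) take $a=m$ and $\zeta=\frac12$. Condition \eqref{eq:room} holds for $K\ge8(k+m)$, and Lemma~\ref{lem:split}(i) applies. A composition of exact conversions is exact.
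\end{proof}

\section{The lower bound: missing boxes}\label{sec:lower}

The hard fugacities are $X=yP$, with $y>0$ known and $P$ a Haar-random projector of rank $r<m$. The laws of the diagrams then do not depend on $P$ and are supported on heights at most $r$. All particles of the target lie in the range of $P$, and this is the property we test. For $\hgt\nu\le r$ put
\[
\beta(\lambda,\nu)=\prod_{\square\in\nu\setminus\lambda}\frac{r+\ct(\square)}{m+\ct(\square)}.
\]

\begin{lemma}[the support test]\label{lem:test}
Let $\cU$ be a nonempty set of diagrams of height at most $r$. Every channel from $\sR$ to $\sR'$ has, at some $X=yP$, error at least
\[
\Prob(\nu\in\cU)-\E_\lambda\Big[\sup_{\mu\in\cU}\beta(\lambda,\mu)\Big],
\]
where $\lambda$ and $\nu$ are the diagrams of $\sR(yP)$ and $\sR'(yP)$.
\end{lemma}

\begin{proof}
The target passes the test $\bigoplus_{\mu\in\cU}\pi_\mu(P)\otimes I$ with probability $\Prob(\nu\in\cU)$. Given $\lambda$, the source is $\pi_\lambda(P)/d_\lambda(r)\otimes\omega_\lambda$. Append $\omega_\lambda$, apply the channel, project onto the output diagram $\mu$ and discard the multiplicity space. This defines completely positive maps from $V_\lambda$ to $V_\mu$ whose Choi operators $C_{\lambda\mu}\succeq0$ satisfy $\sum_\mu\Tr C_{\lambda\mu}=d_\lambda(m)$. By Lemma~\ref{lem:fgss}, the probability that the output passes, given $\lambda$ and averaged over $P$, is
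\[
\frac1{d_\lambda(r)}\sum_{\mu\in\cU}\Tr\Big(C_{\lambda\mu}\,\E_P\big[\pi_\lambda(P)^T\otimes\pi_\mu(P)\big]\Big)\le\frac{d_\lambda(m)}{d_\lambda(r)}\,\sup_{\mu\in\cU}\frac{d_{\lambda\cup\mu}(r)}{d_{\lambda\cup\mu}(m)}.
\]
By the hook-content formula the right-hand side is $\sup_{\mu\in\cU}\beta(\lambda,\mu)$.
\end{proof}

\begin{lemma}[half the boxes missing]\label{lem:boxes}
Let $m\ge2$, $r=\lceil m/2\rceil$ and $\hgt\nu\le r$. If $|\nu\setminus\lambda|\ge|\nu|/2$, then $\beta(\lambda,\nu)\le\exp(-\min\{m,|\nu|\}/60)$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of rows $i$ with $\nu_i-\lambda_i\ge\nu_i/4$. The other rows hold at most $|\nu|/4$ boxes of $\nu\setminus\lambda$, so $\sum_{i\in\mathcal I}\nu_i\ge|\nu|/4$. A box in row $i$ contributes a factor at most $\exp(-(m-r)/(m+\nu_i))$, and $m-r\ge m/3$. Since $u\mapsto u/(m+u)$ is increasing and subadditive,
\[
-\log\beta(\lambda,\nu)\ge\frac m{12}\sum_{i\in\mathcal I}\frac{\nu_i}{m+\nu_i}\ge\frac m{12}\cdot\frac{|\nu|}{4m+|\nu|}\ge\frac{\min\{m,|\nu|\}}{60}.\qedhere
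\]
\end{proof}

\begin{theorem}[strong converse]\label{thm:lower}
Fix $x>0$, with $x<1$ if bosons are involved. There is $c=c(x)>0$ with the following property. Let $m\ge2$, $r=\lceil m/2\rceil$ and $1\le s\le xm/2$, and let $k\ge1$ be an integer. Consider a source $\sR_K$ and a target $\sR'_k$, and suppose that either
\begin{enumerate}
\item[(i)] $K\le ck$, or
\item[(ii)] $K\le cs$, the target is $\sF_k$ or $\sB_k$, and the source is of a different kind from the target.
\end{enumerate}
Then every channel has error at least $1-3e^{-cs}$ at some $X=sP/r\in\cX(s,x)$, with $P$ a projector of rank $r$.
\end{theorem}

\begin{proof}
Put $y=s/r\le x$ and $\sigma=s/(1+x)\le r$. The size $|\nu|$ of the target diagram is the total particle number. It is a sum of $kr$ independent Poisson, Bernoulli or geometric variables, each positive with probability at least $y/(1+x)$. By the Chernoff bound,
\begin{equation}\label{eq:many}
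\Prob(|\nu|<k\sigma/2)\le e^{-k\sigma/8}.
\end{equation}
Let $\cU$ consist of the target diagrams of positive probability with at least $k\sigma/2$ boxes. In each case we show that, except with probability $e^{-cs}$, the source diagram $\lambda$ misses at least half the boxes of every diagram in $\cU$.

\emph{Case (i): too few boxes.} Fix $z>1$ depending only on $x$, with $zx<1$ if the source is bosonic. Then $\E z^{|\lambda|}=Z(zX)/Z(X)\le Z(zX)\le e^{C_xKs}$. Hence
\[
\Prob(|\lambda|>k\sigma/4)\le\exp\big(C_xcks-\tfrac14k\sigma\log z\big)\le e^{-cs}
\]
for small $c$, which is the claim.

\emph{Case (ii): the wrong shape.} Discarding outputs cannot increase the error, so assume $k=1$. Then $\cU$ consists of columns if the target is fermionic and of rows if it is bosonic. Let $M=\lceil\sigma/4\rceil$. For a fermionic target the source is $\sQ_K$ or $\sB_K$, and $\phi(e_M)\le K^M/M!$. For a bosonic target the source is $\sQ_K$ or $\sF_K$, and $\phi(h_M)\le K^M/M!$. Since $M-1\le r$,
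\[
e_M(X)\le h_M(X)=y^M\binom{r+M-1}{M}\le\frac{(2s)^M}{M!}.
\]
By \eqref{eq:pieri}, the first column, respectively row, of $\lambda$ has $M$ or more boxes with probability at most
\[
\Big(\frac{2e^2Ks}{M^2}\Big)^M\le\big(32e^2(1+x)^2c\big)^M\le e^{-cs}
\]
for small $c$. Otherwise it has fewer than $\sigma/4$ boxes, which is again the claim.

\emph{Conclusion.} By \eqref{eq:many} and Lemmas~\ref{lem:test} and~\ref{lem:boxes}, the error at some $P$ is at least $1-e^{-\sigma/8}-e^{-cs}-e^{-\sigma/120}$. For small $c$ this is at least $1-3e^{-cs}$.
\end{proof}

\section{The cost of the embedding}\label{sec:cost}

We now give the source a fixed number $n$ of qudit copies. The value of $s$ is known.

\begin{theorem}[cost of second quantisation]\label{thm:cost}
Let the target be $(\rho^{\rm F}_{sw})^{\otimes k}$ or $(\rho^{\rm B}_{sw})^{\otimes k}$, with $s\ge1$ and $k\ge1$. Fix $x>0$, with $x<1$ for bosons.
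\begin{enumerate}
\item[(i)] For $L\ge1$, a channel on $O_x(s(s+k+L))$ copies of $w$ prepares the target with error $e^{-L}$ for every density matrix $w$ with $s\|w\|_\op\le x$. For fermions this holds for every $w$, with an absolute constant.
\item[(ii)] For fermions and every $w$, the target can be prepared with zero error from a random number of copies with expectation $O(s(m+k))$.
\item[(iii)] There is $c=c(x)>0$ such that, if $m\ge2$, $s\le xm/2$ and $n\le cs(s+k)$, every channel on $n$ copies has error at least $1-4e^{-cs}$ at some $w=P/r\preceq2I/m$, where $P$ is a projector of rank $r=\lceil m/2\rceil$.
\end{enumerate}
In particular, for $s_0(x)\le s\le xm/2$ and any error between $e^{-(s+k)}$ and $\frac12$, the cost on the class $w\preceq2I/m$ is $\Theta_x(s(s+k))$.
\end{theorem}

\begin{proof}
(i) A Poisson variable with mean $Ks$ exceeds $3Ks$ with probability at most $e^{-Ks}$. So $\lceil3Ks\rceil$ copies of $w$ give $\sQ_K(sw)$ with error $e^{-Ks}$. Apply Theorem~\ref{thm:convert}(i), or (ii) for fermions, with $L+1$ in place of $L$ and with $K\ge L+1$.

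(ii) Repeat the exact conversion of Theorem~\ref{thm:convert}(iii), with $L=1$ and fresh copies, until it succeeds. An attempt uses $Ks=O(s(m+k))$ copies on average and succeeds with probability above $\frac12$. Wald's identity gives the claim.

(iii) Let $c_1$ be the constant of Theorem~\ref{thm:lower}, and put $K=c_1(s+k)/2$ and $c=c_1/8$. Then $K\le c_1\max\{s,k\}$, so that theorem applies to the source $\sQ_K$. This source contains at least $Ks/2\ge n$ copies of $w$ except with probability $e^{-Ks/8}\le e^{-cs}$. A channel on $n$ copies with error $\delta$ thus gives a channel on $\sQ_K$ with error at most $\delta+e^{-cs}$, and $\delta\ge1-4e^{-cs}$ follows.
\end{proof}

A change of statistics also lets us prescribe the occupation matrix, although it is a nonlinear function of the fugacity.

\begin{corollary}[prescribed occupation matrix]\label{cor:occupation}
Let $s,L\ge1$. For either statistics, a channel on $O(s(s+k+L))$ copies of $w$ prepares $k$ copies of the number-conserving Gaussian state with occupation matrix $sw$, with error $e^{-L}$, whenever $sw\preceq I/4$. For $s\le m/8$ above an absolute constant, error $\frac12$ on the class $w\preceq2I/m$ requires $\Omega(s(s+k))$ copies.
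\end{corollary}

\begin{proof}
Write $D=sw$. For either statistics, a balanced beam splitter with the vacuum halves the occupation matrix of a Gaussian state. For a fermionic target, first prepare bosons with fugacity $2D$ and halve their occupation. The result has occupation $D(I-2D)^{-1}$ and fugacity $D(I-D)^{-1}$. Convert it to fermions with the same fugacity, whose occupation is $D$. For a bosonic target, start with fermions of fugacity $2D$. Halving their occupation gives fugacity $D(I+D)^{-1}$, and bosons with this fugacity have occupation $D$. All these fugacities lie in $\cX(2s,\frac12)$. So $O(k+s+L)$ intermediate copies suffice by Theorem~\ref{thm:convert}(i), and Theorem~\ref{thm:cost}(i) supplies them.

For the lower bound, take $w=P/r$ with $r=\lceil m/2\rceil$. Occupation $sw$ then means fugacity $s'w$, with $s'=s/(1\mp s/r)\in[\frac45s,\frac43s]$. Apply Theorem~\ref{thm:cost}(iii) with $x=\frac12$.
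\end{proof}

\section{The dilute limit: sharp constants}\label{sec:dilute}

When the particles are spread over very many modes, the picture of cutting one diagram out of another becomes exact. Fix a source $\sR_K$, a target $\sR'_k$ and $s>0$. Let $\delta(m,r)$ be the infimum, over channels, of the error on the class $\{sw:w\preceq I/r,\ \tr w=1\}$. Define
\[
\cP(\lambda)=e^{-Ks}A_\lambda\frac{s^{|\lambda|}f^\lambda}{|\lambda|!},\qquad
\cP'(\nu)=e^{-ks}A'_\nu\frac{s^{|\nu|}f^\nu}{|\nu|!}.
\]
These are probability laws, under which $|\lambda|$ and $|\nu|$ are Poisson with means $Ks$ and $ks$, because $\sum_{|\lambda|=n}f^\lambda S_\lambda=h_1^n$.

\begin{theorem}[containment of diagrams]\label{thm:dilute}
For fixed $\sR_K$, $\sR'_k$ and $s$, as $r\to\infty$ and $m/r\to\infty$,
\[
\delta(m,r)\longrightarrow\delta_\infty:=\min\Prob(\nu\not\subseteq\lambda),
\]
the minimum being over all couplings of $\lambda\sim\cP$ and $\nu\sim\cP'$.
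\end{theorem}

\begin{proof}
Every $o(1)$ below is uniform in $w\preceq I/r$ and in $m$. For $j\ge2$ we have $\tr w^j\le r^{1-j}$. The power-sum expansion then gives $S_\lambda(w)=f^\lambda/|\lambda|!+o(1)$ for each $\lambda$, and $Z(sw)=e^{Ks}+o(1)$. By Scheff\'e's lemma the laws of the two diagrams converge in total variation to $\cP$ and $\cP'$.

\emph{Upper bound.} Measure $\lambda$, and draw $\nu$ from its conditional law under an optimal coupling. If $\nu\not\subseteq\lambda$, output the vacuum. Otherwise Pieri's rule gives an isometric intertwiner $V_\lambda\to V_\nu\otimes(\C^m)^{\otimes(|\lambda|-|\nu|)}$. Apply it, trace out the second factor and append $\omega'_\nu$. By dominated convergence it is enough to show that, for fixed $\nu\subseteq\lambda$, this covariant channel sends $\pi_\lambda(w)/S_\lambda(w)$ to within $o(1)$ of $\pi_\nu(w)/S_\nu(w)$.

Work in an eigenbasis of $w$, with eigenvalues $w_i$. For a set $\mathcal I$ of $|\lambda|$ modes, let $\tau_{\lambda,\mathcal I}$ be the maximally mixed state on the weight space of $V_\lambda$ with one particle in each mode of $\mathcal I$. By Schur--Weyl duality that space has dimension $f^\lambda$ and is irreducible under the permutations of $\mathcal I$. The operator $\pi_\lambda(w)$ acts on it as $\prod_{i\in\mathcal I}w_i$. Together these spaces carry the fraction $f^\lambda e_{|\lambda|}(w)/S_\lambda(w)=1-o(1)$ of the trace. So $\pi_\lambda(w)/S_\lambda(w)$ is within $o(1)$ of $\E\tau_{\lambda,\mathcal I}$, where $\mathcal I$ consists of $|\lambda|$ independent draws from $(w_i)$ conditioned on being distinct. The conditioning event has probability $1-o(1)$. The same description holds for $\nu$.

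The image of $\tau_{\lambda,\mathcal I}$ is supported on the weight spaces indexed by the subsets $\mathcal J\subseteq\mathcal I$ of size $|\nu|$. It is invariant under diagonal unitaries and under permutations of $\mathcal I$. By Schur's lemma it is the uniform mixture of the $\tau_{\nu,\mathcal J}$. A uniformly chosen subfamily of independent draws again consists of independent draws, which proves the claim.

\emph{Lower bound.} For a set $\cU$ of diagrams, let $\cU^\uparrow$ be the set of diagrams that contain a member of $\cU$. Strassen's coupling theorem \cite{Str65} gives $\delta_\infty=\sup_\cU[\cP'(\cU)-\cP(\cU^\uparrow)]$, and finite sets suffice by monotone convergence. Fix a finite nonempty $\cU$ whose members have at most $b$ boxes, and let $r\ge b$. If $\lambda\notin\cU^\uparrow$, every $\mu\in\cU$ has a box outside $\lambda$, so $\beta(\lambda,\mu)\le(r+b)/(m+b)=o(1)$. Lemma~\ref{lem:test} with $y=s/r$ gives $\delta(m,r)\ge\cP'(\cU)-\cP(\cU^\uparrow)-o(1)$.
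\end{proof}

Containment requires $|\nu|\le|\lambda|$. So $\delta_\infty\to1$ if $K\le(1-\eta)k$ and $k\to\infty$, and the leading coefficient $1$ in Theorem~\ref{thm:convert}(ii) cannot be lowered in a bound that is uniform in $m$. At the other extreme, $k=1$, it is the shape that decides.

\begin{corollary}[one Gaussian copy]\label{cor:threshold}
Let the target be $\sF_1$ or $\sB_1$, and let $s\to\infty$ with $K/s\to\alpha\in(0,\infty)$, after the limit of Theorem~\ref{thm:dilute}.
\begin{enumerate}
\item[(i)] For the source $\sQ_K$, which holds $(\alpha+o(1))s^2$ qudit copies, $\delta_\infty\to0$ if $\alpha>\frac14$ and $\delta_\infty\to1$ if $\alpha<\frac14$.
\item[(ii)] For $K$ Gaussian copies of the opposite statistics, $\delta_\infty\to0$ if $\alpha>1$ and $\delta_\infty\to1$ if $\alpha<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By transposition we may take the target to be fermionic. Then $\nu$ is a column of Poisson length with mean $s$, hence of length $(1+o(1))s$ in probability, and we need only compare $\hgt\lambda$ with $s$.

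(i) Here $\cP$ is the Poissonised Plancherel measure with mean size $Ks$. Its height is $(2+o(1))\sqrt{Ks}=(2\sqrt\alpha+o(1))s$ in probability \cite{LS77,VK77}.

(ii) Here $\cP$ is the law of the RSK shape of the word written by $K$ independent unit-rate Poisson processes in time $s$. The height is the length of the longest strictly decreasing subsequence. It is at most $K$, which settles $\alpha<1$. For $\alpha>1$ put $p=\min\{1,\alpha-1\}$ and build a subsequence greedily, starting from $i=K+1$. After the letter $i$, wait with probability $p$ for the first occurrence of $i-1$ or $i-2$, and otherwise for $i-1$. A step takes mean time $1-p/2<1$ and lowers the letter by $1+p/2<\alpha$ on average. By the law of large numbers, $\hgt\lambda\ge(1+c)s$ with probability tending to $1$, for some $c=c(\alpha)>0$.
\end{proof}

\section{A transfer lemma in both directions}\label{sec:transfer}

We use the block model of \cite{KLMR26,CMMP26,Rub26b}. A \emph{$b$-copy protocol with budget $N$} measures successive groups of at most $b$ fresh copies, at most $N$ in all. It may choose each group size and each POVM from the earlier outcomes, and it carries only classical data from one group to the next.

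\begin{proposition}[transfer]\label{prop:transfer}
Fix $x>0$, with $x<1$ if bosons are involved. Let $s,L\ge1$, $1\le k\le N$ and $J=\lceil N/k\rceil$. Let $\mathcal A$ be a $k$-copy protocol with budget $N$ on $\rho^{\rm F}_{sw}$ or on $\rho^{\rm B}_{sw}$, or a $ks$-copy protocol with budget $Ns$ on $w$. Choose any one of the following kinds of block:
\[
O_x(k+s+L)\text{ copies of }\rho^{\rm F}_{sw},\quad O_x(k+s+L)\text{ copies of }\rho^{\rm B}_{sw},\quad O_x(s(k+s+L))\text{ copies of }w.
\]
Then some protocol measuring at most $J$ such blocks reproduces the output law of $\mathcal A$ to total variation distance $Je^{-L}$, for every density matrix $w$ with $s\|w\|_\op\le x$.

In particular, if $k\ge s+\log N$, distance $1/100$ is achieved with $O_x(N)$ Gaussian copies of either statistics in blocks of $O_x(k)$, and with $O_x(Ns)$ qudit copies in blocks of $O_x(ks)$.
\end{proposition}

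\begin{proof}
Let $b$ be the block bound of $\mathcal A$, so $b=k$ or $b=ks$. Serve its requests from a batch of $\lceil2b\rceil$ copies, and replace the batch when the next request does not fit. A replaced batch has supplied more than $b$ copies, so at most $J$ batches are opened. Given the earlier classical history, everything done to one batch is a single POVM on it.

It remains to prepare a batch from one block with error $e^{-L}$. A batch of $2k$ Gaussian copies is provided by Theorem~\ref{thm:convert}(i) or Theorem~\ref{thm:cost}(i). To obtain a qudit batch from Gaussian copies, convert them into $\sQ_t$, with $t=8\lceil k+L\rceil$ and error $e^{-L-1}$. That ensemble holds at least $ts/2\ge\lceil2ks\rceil$ copies except with probability $e^{-ts/8}\le e^{-L-1}$. A qudit block serves as a qudit batch directly.

The conversion followed by the POVM is one POVM on the block. The errors of the $J$ independent batches add in trace distance, which gives the first assertion. For the second, take $L=5+\log N$ and note that $J\le\min\{N,2N/k\}$.
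\end{proof}

\begin{remark}[a check against known rates]
The proposition makes no reference to the task, and it moves upper bounds as well as lower bounds. As an example, consider learning $w\preceq2I/m$ to trace distance $\eta$, with $m$ large, $\eta$ small and $1\le s\le xm/2$. Qudit protocols with blocks of $t$ copies need $\Omega(m^3/(\eta^2\min\{\sqrt t,m\}))$ copies for success probability $\frac12$; see \cite{KLMR26} and \cite[Lemma~1]{CMMP26}. A Gaussian protocol of either statistics with success probability $\frac23$ and $s+\log N\le k\le N$ therefore needs
\[
N=\Omega\Big(\frac{m^3}{s\eta^2\min\{\sqrt{ks},m\}}\Big).
\]
With $s=m\bar n$ and $\eps=\eta\sqrt s$ this reads $(m^2/\eps^2)\max\{1,\sqrt{m/(\bar nk)}\}$. That is the expression proved in \cite[Thm.~2.22]{Rub26c} for trace-distance tomography of bosons with at least $\bar n$ thermal photons per mode, in the range $k\ge m\bar n$. We claim no novelty for this rate. The point is that it is the qudit rate at block size $ks$.
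\end{remark}

\section{Open questions}\label{sec:open}

\begin{question}[small qudit targets]
For conversion from Gaussian copies to $\sQ_k$ the bounds are $\Omega(k)$ and $O(k+s)$, and they do not match when $k\ll s$. What is the cost in that range?
\end{question}

\begin{question}[exactness]
Is there a zero-error bosonic sampler with expected cost $O(s(s+k))$ under the promise $s\|w\|_\op\le x<1$? For fermions, can $m$ be replaced by $s$ in Theorem~\ref{thm:cost}(ii)? In both cases the truncation in Lemma~\ref{lem:split} is the only source of error given success.
\end{question}

\begin{question}[positive density]
The constant $\frac14$ is proved only in the iterated limit of Corollary~\ref{cor:threshold}. Does it persist for all $s=o(m)$, and what replaces it when $s/m$ tends to a positive constant?
\end{question}

\begin{question}[circuits and pairing]
Can the channels of Theorem~\ref{thm:convert} be implemented with polynomially many gates? Is there an analogous conversion between squeezed bosons and paired fermions, where $\mathrm U(m)$ gives way to the symplectic and orthogonal groups?
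\end{question}

\begin{thebibliography}{99}
\small

\bibitem{BBCGLM26} A. Bene Watts, J. Bostanci, M. C. Caro, D. Grier, S. Liu and G. Mahajan, \emph{Anti-symmetrization is cheap and useful}, arXiv:2610.06737 (2026).

\bibitem{CMMP26} S. Chen, A. A. Mele, F. A. Mele and J. Preskill, \emph{When are bosonic Gaussian states classical to learn?}, arXiv:2609.26705 (2026).

\bibitem{DH78} R. L. Dykstra and J. E. Hewett, \emph{Positive dependence of the roots of a Wishart matrix}, Ann. Statist. 6 (1978), 235--238.

\bibitem{FGSS26} M. Fanizza, D. Grinko, T. Scharnhorst and J. Spilecki, \emph{Optimal cloning of mixed states}, arXiv:2608.27298 (2026).

\bibitem{HT03} U. Haagerup and S. Thorbj{\o}rnsen, \emph{Random matrices with complex Gaussian entries}, Expo. Math. 21 (2003), 293--337.

\bibitem{Joh00} K. Johansson, \emph{Shape fluctuations and random matrices}, Comm. Math. Phys. 209 (2000), 437--476.

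\bibitem{KR80} S. Karlin and Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions}, J. Multivariate Anal. 10 (1980), 467--498.

\bibitem{KM26} S. Kazi and I. Marvian, \emph{Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests}, arXiv:2609.17311 (2026).

\bibitem{KLMR26} U. Keskin, J. Luo, M. Majid and M. Radzihovsky, \emph{Tight lower bounds for state tomography with limited entanglement}, arXiv:2609.05718 (2026).

\bibitem{LS77} B. F. Logan and L. A. Shepp, \emph{A variational problem for random Young tableaux}, Adv. Math. 26 (1977), 206--222.

\bibitem{Mac95} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem{OC03} N. O'Connell, \emph{A path-transformation for random walks and the Robinson--Schensted correspondence}, Trans. Amer. Math. Soc. 355 (2003), 3669--3697.

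\bibitem{Oko01} A. Okounkov, \emph{Infinite wedge and random partitions}, Selecta Math. 7 (2001), 57--81.

\bibitem{Rub26a} R. Rubin, \emph{Entangled measurements are necessary for optimal tomography of mixed fermionic Gaussian states and of bosonic Gaussian states near the vacuum}, arXiv:2609.23189 (2026).

\bibitem{Rub26b} R. Rubin, \emph{Upper and lower bounds for few-copy Gaussian tomography, and the absence of a fermionic warm regime}, arXiv:2611.07271 (2026).

\bibitem{Rub26c} R. Rubin, \emph{Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements}, arXiv:2611.13428 (2026).

\bibitem{Sta99} R. P. Stanley, \emph{Enumerative Combinatorics}, Vol.~2, Cambridge University Press, 1999.

\bibitem{Str65} V. Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. 36 (1965), 423--439.

\bibitem{TWZ25} E. Tang, J. Wright and M. Zhandry, \emph{Conjugate queries can help}, arXiv:2510.07622 (2025).

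\bibitem{VK77} A. M. Vershik and S. V. Kerov, \emph{Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tables}, Soviet Math. Dokl. 18 (1977), 527--531.

\bibitem{WW25} M. Walter and F. Witteveen, \emph{A random purification channel for arbitrary symmetries with applications to fermions and bosons}, arXiv:2512.15690 (2025).

\end{thebibliography}

\end{document}
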